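\documentclass[aps,pra,reprint,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\usepackage{booktabs}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\ket}[1]{\lvert #1\rangle}

\begin{document}

\title{A Short Proof of Two Entanglement Thresholds in the Quantum Volunteer's Dilemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Quantum Volunteer's Dilemma, $n\geq2$ players act on a shared state with entanglement parameter $\gamma\in[0,\frac{\pi}{2}]$, and a measurement decides who pays for a common benefit. For benefit $2$, shared cost $1$, and two-parameter Eisert--Wilkens--Lewenstein strategies, Hebdon and Koh determined when two symmetric profiles are Nash equilibria. The profile in which everyone applies the phase $\pi/n$ is an equilibrium exactly when $n\sin^2\gamma\,\sin^2(\pi/n)\geq1$. The profile with phase $\pi/2$ is an equilibrium exactly when $n$ is even and $n\sin^2\gamma\geq1$. We give a short, self-contained proof of this theorem. The real part of the players' joint operation commutes with the generator of the entangling gate, and the imaginary part anticommutes with it. This gives the final state without expanding the circuit. Both thresholds then follow by substitution into one best-response formula.
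\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

Shared entanglement can make cooperation stable in a game where it is classically unstable. Quantum games go back to Meyer~\cite{meyer} and to Eisert, Wilkens, and Lewenstein (EWL)~\cite{ewl}, whose protocol Benjamin and Hayden extended to many players~\cite{bh}. Du \emph{et al.}\ found that the cooperative equilibrium of the two-player Prisoner's Dilemma survives down to a sharp entanglement threshold~\cite{du2001,du2003}. Flitney and Hollenberg obtained such thresholds for Chicken and for an $n$-player Prisoner's Dilemma~\cite{fh}.

The Volunteer's Dilemma of Diekmann~\cite{diekmann} models a group that gains a benefit as long as somebody pays for it. Koh, Kumar, and Goh~\cite{kkg} quantized the cost-sharing version of Weesie and Franzen~\cite{wf} using two-parameter EWL strategies. At maximal entanglement they found two symmetric equilibria: $Q^n$ for $2\leq n\leq9$, and $A^n$ for even $n$. Hebdon and Koh~\cite{hk} then determined exactly how much entanglement each of them needs.

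The proof in Ref.~\cite{hk} expands the amplitude of an arbitrary outcome in three auxiliary trigonometric functions and squares it separately for even and odd $n$. It then requires twelve evaluations of these functions, eight of which are taken from Ref.~\cite{kkg}, and finishes with three separate optimizations.

In this paper, we replace these calculations with one operator identity. It expresses the final state through the real and imaginary parts of the state that the same moves would produce \emph{without} entanglement. When one player deviates from $Q^n$ or $A^n$, that unentangled state has only two terms. The deviator's payoff is therefore a weighted average of two numbers, and its maximum can be read off. The same argument serves both profiles and both parities of $n$, and it assumes no result from the literature.

Several ingredients have precedents. That the entangling gate commutes with classical moves is built into the EWL protocol~\cite{ewl}. Our identity comes from the standard relation $YUY=U^*$ for $U\in\mathrm{SU}(2)$, which Bolonek-Laso\'n and Kosi\'nski used to put the maximally entangled two-player game in real form~\cite{bk}. Here it is applied for all $n$ and $\gamma$. The closest earlier payoff formula is due to Flitney and Hollenberg. Their Eq.~(25)~\cite{fh} states, without derivation and in a Pauli-$X$ convention, the payoff of a player who deviates from $Q^n$. With the present payoffs inserted, it agrees with the $Q^n$ case of Lemma~\ref{lem:payoff} below, and they maximize it in the same elementary way. They do not treat $A^n$ for $n>2$. For $n=2$, where the two profiles coincide, the corresponding formula is Eq.~(16) of Ref.~\cite{du2003}. Our contribution is the short, complete derivation that covers every case of the theorem of Hebdon and Koh at once.

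Section~\ref{sec2} defines the game. Section~\ref{sec3} states the theorem and two lemmas, which are proved in the appendices. Sections~\ref{sec4} and~\ref{sec5} deduce the results for $Q^n$ and $A^n$, and Sec.~\ref{sec6} concludes.

\section{Game-Theoretic Formulation}\label{sec2}

\subsection{The Classical Game}

There are $n\geq2$ players, each of whom volunteers or abstains. If there are $k\geq1$ volunteers, each volunteer earns $2-\frac1k$ and each abstainer earns $2$. If there are none, everybody earns $0$.

\subsection{Nash Equilibria}

We write $\$_a$ for the expected payoff of player $a$, and $\$_a^{\max}$ for the largest payoff that $a$ can reach while the other players' strategies stay fixed. A profile is a Nash equilibrium if $\$_a=\$_a^{\max}$ for every $a$.

\subsection{The Quantum Game}

Player $i$ chooses $(\theta_i,\phi_i)\in\Theta=[0,4\pi)\times[0,2\pi)$ and applies $U(\theta_i,\phi_i)$ to qubit $i$, where
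\begin{equation}
U(\theta,\phi)=
\begin{pmatrix}
\ee^{\ii\phi}\cos\frac{\theta}{2} & \sin\frac{\theta}{2}\\[2pt]
-\sin\frac{\theta}{2} & \ee^{-\ii\phi}\cos\frac{\theta}{2}
\end{pmatrix}.
\end{equation}
Let $V=\bigotimes_{i=1}^nU(\theta_i,\phi_i)$. Given an entangling gate $J$, the state
\begin{equation}
\ket{\psi_f}=J^\dagger VJ\ket{0^n}
\end{equation}
is measured in the computational basis. On outcome $z\in\{0,1\}^n$, the volunteers are the players with $z_i=0$, and the classical payoffs are awarded. We write $\bar z$ for the bitwise complement of $z$, and $e_a$ for the string whose only $1$ is in position $a$.

The profiles $Q^n$ and $A^n$ are those in which every player chooses $Q=(0,\frac{\pi}{n})$ or $A=(0,\frac{\pi}{2})$, respectively. Throughout, deviations range over all of $\Theta$.

\section{Generalized Entanglement}\label{sec3}

\subsection{Variable Entanglement}

As in Ref.~\cite{hk}, fix $\gamma\in[0,\frac{\pi}{2}]$ and take
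\begin{equation}
J=\ee^{-\ii\gamma P/2},\qquad P=Y^{\otimes n},\qquad
Y=\begin{pmatrix}0&-\ii\\ \ii&0\end{pmatrix}.
\end{equation}
Since $P^2=I$, we have $\ee^{\ii tP}=I\cos t+\ii P\sin t$ for real $t$. Also, $P\ket{z}$ equals $\ket{\bar z}$ up to a phase. The result to be proved is the following.

\begin{theorem}[Hebdon and Koh~\cite{hk}]
In the game above, let $n\geq2$ and $\gamma\in[0,\frac{\pi}{2}]$.
\begin{enumerate}
\item[(a)] The profile $Q^n$ pays $2-\frac1n$ to each player. It is a Nash equilibrium if and only if $n\leq9$ and
\begin{equation}
\gamma\geq\arcsin\left(\frac{1}{\sqrt n\,\sin(\pi/n)}\right).
\label{eq:Q}
\end{equation}
\item[(b)] For even $n$, the profile $A^n$ pays $2-\frac1n$ to each player. It is a Nash equilibrium if and only if
\begin{equation}
\gamma\geq\arcsin\left(\frac{1}{\sqrt n}\right).
\label{eq:A}
\end{equation}
\item[(c)] For odd $n$, the profile $A^n$ pays $(2-\frac1n)\cos^2\gamma$ to each player and is not a Nash equilibrium.
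\end{enumerate}
The thresholds in (a) and (b) are strictly below $\frac{\pi}{2}$.
\end{theorem}

The shared state $J\ket{0^n}$ has overlap $\cos(\frac{\pi}{4}-\frac{\gamma}{2})$ with its counterpart at $\gamma=\frac{\pi}{2}$, so their fidelity is $\frac12(1+\sin\gamma)$. Substituting the two thresholds gives the fidelity bounds of Ref.~\cite{hk}.

\subsection{Final State and Best Response}

The first lemma describes the effect of entanglement on an arbitrary profile, and the second applies it to a single deviating player. They are proved in Appendices~\ref{app:state} and~\ref{app:payoff}. Complex conjugates and real and imaginary parts are taken entrywise in the computational basis.

\begin{lemma}\label{lem:state}
For any profile in $\Theta^n$, let $\ket{u}=V\ket{0^n}$. Then
\begin{equation}
\ket{\psi_f}=\operatorname{Re}\ket{u}+\ii\,\ee^{\ii\gamma P}\operatorname{Im}\ket{u}.
\label{eq:state}
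\end{equation}
\end{lemma}

\begin{lemma}\label{lem:payoff}
Suppose that each player $i\neq a$ chooses a strategy $(0,\phi_i)$. Put
\begin{equation}
\sigma=\sum_{i\neq a}\phi_i,\qquad f(\alpha)=\sin^2\gamma\,\sin^2\alpha.
\end{equation}
Then the strategy $(\theta,\phi)\in\Theta$ earns player $a$
\begin{align}
\$_a={}&\cos^2\tfrac{\theta}{2}\,\bigl(2-\tfrac1n\bigr)\bigl[1-f(\sigma+\phi)\bigr]\nonumber\\
&+\sin^2\tfrac{\theta}{2}\,\bigl[2-f(\sigma)\bigr],
\label{eq:payoff}
\end{align}
and the maximum over $\Theta$ is
\begin{equation}
\$_a^{\max}=\max\bigl\{2-\tfrac1n,\;2-f(\sigma)\bigr\}.
\label{eq:best}
\end{equation}
\end{lemma}

\section{Symmetric Nash Equilibria for Strategy Profile $Q^n$}\label{sec4}

We prove part (a). Under $Q^n$, every player $a$ faces $\sigma=\pi-\frac{\pi}{n}$.

\subsection{Payoff for Strategy Profile $Q^n$}

Here $\theta=0$ and $f(\sigma+\phi)=f(\pi)=0$, so Eq.~\eqref{eq:payoff} gives $\$_a=2-\frac1n$.

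\subsection{Lower Bound on Entanglement for Strategy Profile $Q^n$}

By Eq.~\eqref{eq:best}, this payoff is maximal exactly when $f(\sigma)\geq\frac1n$, that is, when
\begin{equation}
n\sin^2\tfrac{\pi}{n}\,\sin^2\gamma\geq1.
\label{eq:Qcond}
\end{equation}
For $n\geq10$ this is impossible, because $n\sin^2\frac{\pi}{n}<\pi^2/n<1$.

For $2\leq n\leq9$ we have $n\sin^2\frac{\pi}{n}>1$. Indeed, the values at $n=2,3,4$ are $2,\frac94,2$. For $n=5,6$ we have $\sin\frac{\pi}{n}\geq\frac12$. For $n=7,8,9$, strict concavity of the sine on $[0,\frac{\pi}{6}]$ gives $\sin\frac{\pi}{n}>\frac3n\geq\frac{1}{\sqrt n}$. In this range, Eq.~\eqref{eq:Qcond} is therefore equivalent to Eq.~\eqref{eq:Q}, and the threshold is below $\frac{\pi}{2}$.

\section{Symmetric Nash Equilibria for Strategy Profile $A^n$}\label{sec5}

We prove parts (b) and (c). Under $A^n$, every player $a$ faces $\sigma=(n-1)\frac{\pi}{2}$.

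\subsection{Payoff for Strategy Profile $A^n$}

Here $\theta=0$, and $f(\sigma+\phi)=f(\frac{n\pi}{2})$ equals $0$ for even $n$ and $\sin^2\gamma$ for odd $n$. Equation~\eqref{eq:payoff} gives the payoffs $2-\frac1n$ and $(2-\frac1n)\cos^2\gamma$, respectively.

\subsection{Lower Bound on Entanglement for Strategy Profile $A^n$}

For even $n$ we have $f(\sigma)=\sin^2\gamma$. By Eq.~\eqref{eq:best}, $A^n$ is an equilibrium exactly when $\sin^2\gamma\geq\frac1n$. This is Eq.~\eqref{eq:A}, whose threshold is at most $\frac{\pi}{4}$.

For odd $n$ we have $f(\sigma)=0$, so $\$_a^{\max}=2>\$_a$ for every $\gamma$. This completes the proof of the theorem. \qed

\section{Conclusion}\label{sec6}

Both thresholds of Hebdon and Koh express the inequality $f(\sigma)\geq\frac1n$. A player who cooperates pays the share $\frac1n$ of the cost. A player who tries to free-ride is left paying the whole cost with probability $f(\sigma)$.

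Lemma~\ref{lem:payoff} handles other phases with no further work. For an integer $0\leq k<2n$, the profile $(0,\frac{k\pi}{n})^n$ has $\sigma+\phi=k\pi$. It thus pays $2-\frac1n$, and it is an equilibrium exactly when $n\sin^2\frac{k\pi}{n}\,\sin^2\gamma\geq1$. For odd $n\geq3$, the choice $k=\frac{n-1}{2}$ gives a symmetric equilibrium whenever $\sin\gamma\geq1/(\sqrt n\cos\frac{\pi}{2n})$, a bound that never exceeds $\frac23$. This includes odd $n\geq11$, where neither $Q^n$ nor $A^n$ is an equilibrium.

As in Ref.~\cite{hk}, these conclusions concern the pure states $J\ket{0^n}$ and the strategy set $\Theta$. Equilibria of EWL games are known to depend on the choice of strategy set~\cite{bhcomment,fh}.

\appendix

\section{Proof of Lemma~\ref{lem:state}---The Final State}\label{app:state}

Conjugating a $2\times2$ matrix by $Y$ swaps its diagonal entries, and swaps and negates its off-diagonal entries. Hence $YU(\theta,\phi)Y=U(\theta,\phi)^*$, and conjugation by $P$ interchanges $V$ and $V^*$. It follows that $\operatorname{Re}V=\frac12(V+V^*)$ commutes with $P$, while $\operatorname{Im}V=\frac{1}{2\ii}(V-V^*)$ anticommutes with $P$. Thus $(\operatorname{Re}V)J=J\operatorname{Re}V$ and $(\operatorname{Im}V)J=J^\dagger\operatorname{Im}V$, so
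\begin{equation}
J^\dagger VJ=\operatorname{Re}V+\ii\,(J^\dagger)^2\operatorname{Im}V.
\end{equation}
Now apply both sides to the real vector $\ket{0^n}$ and use $(J^\dagger)^2=\ee^{\ii\gamma P}$. \qed

\section{Proof of Lemma~\ref{lem:payoff}---The Best Response}\label{app:payoff}

The move of each player $i\neq a$ multiplies $\ket{0}$ by $\ee^{\ii\phi_i}$, so
\begin{equation}
\ket{u}=\cos\tfrac{\theta}{2}\,\ee^{\ii(\sigma+\phi)}\ket{0^n}-\sin\tfrac{\theta}{2}\,\ee^{\ii\sigma}\ket{e_a}.
\end{equation}
The right side of Eq.~\eqref{eq:state} is linear in $\ket{u}$ over the reals, and it sends $\ee^{\ii\alpha}\ket{z}$ to
\begin{equation}
(\cos\alpha+\ii\cos\gamma\sin\alpha)\ket{z}-\sin\gamma\sin\alpha\,P\ket{z}.
\end{equation}
This vector has squared amplitude $1-f(\alpha)$ at $z$ and $f(\alpha)$ at $\bar z$. Since $n\geq2$, the strings $0^n$, $1^n$, $e_a$, and $\bar e_a$ are distinct, so the two terms of $\ket{u}$ do not interfere. The possible outcomes are therefore as follows.
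\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cllc}
\toprule
$z$ & Volunteers & Probability & Payoff to $a$\\
\midrule
$0^n$ & everyone & $\cos^2\frac{\theta}{2}\,[1-f(\sigma+\phi)]$ & $2-\frac1n$\\
$1^n$ & nobody & $\cos^2\frac{\theta}{2}\,f(\sigma+\phi)$ & $0$\\
$e_a$ & all but $a$ & $\sin^2\frac{\theta}{2}\,[1-f(\sigma)]$ & $2$\\
$\bar e_a$ & only $a$ & $\sin^2\frac{\theta}{2}\,f(\sigma)$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
Taking the expectation gives Eq.~\eqref{eq:payoff}. That expression is a weighted average of $2-f(\sigma)$ and a number no larger than $2-\frac1n$. The strategy $(\pi,0)$ earns $2-f(\sigma)$, and the strategy $(0,-\sigma\bmod2\pi)$ earns $2-\frac1n$. This proves Eq.~\eqref{eq:best}. \qed

\end{document}
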